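# Nearly Optimal Robust Gaussian Process Regression for Every Known Kernel by Trimming with a Tuned Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust Gaussian process methods are often justified by a breakdown point. This says that the error stays finite, but not how large it is or how small it could be. We determine the smallest possible error, up to subpolynomial factors in the error and in the number of outliers, for every known covariance function, every set of inputs and every norm loss. In our model, an adversary sees the $n$ responses and replaces $k$ of them, and the task is to recover the posterior mean of the clean data. The answer is the value $\Lambda_k$ of a convex problem over seminorms. Trimming with an optimal seminorm, in place of the marginal likelihood, has error at most $2\Lambda_{2k}$. Conversely, for every $\delta>0$ there is a constant $C$ such that any estimator facing $Ck$ outliers has error at least $\Lambda_k/(C(k\log(en/k))^{\delta})$ in pointwise or root mean squared loss. General norms cost a further power of $\log n$. In contrast, the trimmed marginal likelihood can be worse than the optimum by a factor of order $\sqrt k$, even for the squared exponential kernel with the true hyper-parameters. The results are statistical: we do not give a polynomial-time algorithm.

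## 1 INTRODUCTION

A few wrong responses can ruin a Gaussian process (GP) regression. A natural remedy is to keep the subset of the data that the model explains best. Andrade and Takeda [2023] score subsets by their marginal likelihood, and prove that sufficiently extreme outliers are then discarded.

Harmful outliers need not be extreme, however. A group of moderate outliers can look like a feature of the regression function, as the experiments with focused outliers in that work illustrate. This raises two questions. How much error is unavoidable for a given kernel and given inputs? And can selecting a subset attain it?

The difficulty is that the responses form a single correlated Gaussian vector. There are no independent samples to which the usual contamination arguments apply, and the covariance matrix can be arbitrarily ill-conditioned.

We answer both questions, up to subpolynomial factors, when the data come from a GP with known covariance. Among all seminorms that dominate the loss on $k$-sparse vectors, take one with the smallest expected value on clean data, and call that value $\Lambda_k$. If $R_k$ is the best error that any method can achieve against $k$ outliers, then

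$$R_k\le 2\Lambda_{2k}\qquad\text{and}\qquad \Lambda_k\le n^{o(1)}\,R_{k\cdot n^{o(1)}} .$$

The first bound is attained by trimming (Section 3). The second is our main result (Section 4). It holds uniformly over kernels, inputs, noise levels and norm losses. The factor multiplying $k$ can be made a constant, at the price of an arbitrarily small power of $n$ in the error.

The number of outliers need not be known (Section 5). The choice of the score does matter: the marginal likelihood can lose a factor of order $\sqrt k$ (Section 6).

## 2 RELATED WORK

**Robust GP Regression** Common approaches use heavy-tailed likelihoods [Jylänki et al., 2011], weighted updates [Altamirano et al., 2024], or trimming [Andrade and Takeda, 2023], which goes back to Rousseeuw [1984]. Ament et al. [2024] learn individual noise variances and approximate the optimum of their objective under diagonal dominance. These guarantees do not compare the prediction error with the best possible one.

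**Robust Inference in Gaussian Models** Quantitative results are known for particular structures. Examples are Kalman filtering with corruptions at random times [Chen et al., 2022], and Bayesian mean estimation and linear regression [Chen et al., 2026]. Delgosha et al. [2022] classify one Gaussian vector under sparse attacks, with bounds that match asymptotically for diagonal covariances. Our upper bound uses the familiar minimum-norm argument from optimal recovery. Donoho [1994] relates optimal recovery to statistical risk for convex parameter sets, but the set of sparse vectors is not convex.

**Convexity in Gaussian Space** The quantity $\Lambda_k$ is a relative of the focused width of Mendelson et al. [2024], who conjectured that this width governs which shifts of a Gaussian vector can be concealed. Following Song [2026], Hua et al. [2026] showed that a sufficiently small multiple of a centered subgaussian vector is a sum of three Gaussian vectors. Our Lemma 1 is a duality argument of the kind used in that literature. A statistical lower bound, however, needs a difference of *two* Gaussian vectors, and the corresponding statement for two is false [Talagrand, 1995]. We get around this by combining several sparse perturbations.

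**Tools** Our proof uses the link between entropy envelopes and maximal correlation [Anantharam et al., 2013], and the information bound on selection bias of Russo and Zou [2016]. It also uses iterated Stein kernels under a Poincaré inequality [Courtade et al., 2019, Fathi, 2018]. For general norms we use the average John theorem of Naor [2021].

## 3 PROPOSED METHOD

Let $f\sim GP(0,K)$ and $y_i=f(x_i)+\epsilon_i$ at fixed inputs $x_1,\dots,x_n$, with independent noise $\epsilon_i\sim N(0,\sigma^2)$. Then $y\sim N(0,\Sigma)$, where $\Sigma=K(X,X)+\sigma^2I$. The posterior mean is the function

$$Ay:=K(\cdot,X)\Sigma^{-1}y .$$

Errors are measured in a norm $|\cdot|$, after identifying functions at distance zero. Examples are the absolute value at one test point, the root mean square over a test distribution, and the supremum over a region.

We only use that $\Sigma$ is positive definite and that $A$ is a linear map from $\mathbb R^n$ into a normed space. We write $\|h\|_\Sigma^2=h^T\Sigma^{-1}h$, and call $h$ *$k$-sparse* if $\|h\|_0\le k$.

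We observe $z=y+u$, where $u$ is $k$-sparse and may depend on $y$ in any way. The error of an estimator $g$ and the optimal error are

$$\mathrm{Err}_k(g):=\mathbb E\sup_{\|u\|_0\le k}|g(y+u)-Ay|,\qquad R_k:=\inf_g \mathrm{Err}_k(g).$$

Estimators are Borel measurable, so the supremum is universally measurable. The optimal error for $f$ itself lies between the maximum and the sum of $R_k$ and the clean error $\mathbb E|f-Ay|$. This is because $f-Ay$ is symmetric and independent of $y$.

Call a seminorm $\Phi$ on $\mathbb R^n$ *$k$-admissible* if $\Phi(h)\ge|Ah|$ for every $k$-sparse $h$. Define

$$\Lambda_k:=\min\{\mathbb E\,\Phi(y):\ \Phi\text{ is }k\text{-admissible}\}.\tag{1}$$

The minimum is attained (Supplement A). Both $R_k$ and $\Lambda_k$ are nondecreasing in $k$ and constant for $k\ge n$.

Let $\Phi$ attain $\Lambda_{2k}$. The proposed estimator is $g_k(z):=A\hat y$, where

$$\hat y\in\arg\min_w\ \Phi(w),\quad\text{subject to }\|z-w\|_0\le k,\tag{2}$$

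with ties broken measurably. Thus each subset $S$ of size $n-k$ gets the score $\min\{\Phi(w):w_S=z_S\}$. We keep the best subset, impute the other responses, and apply the ordinary GP formula. Multiplying $K$ and $\sigma^2$ by a common constant does not change the estimator.

**Proposition 1.** *For all $\Sigma$, $A$ and $k$, we have $R_k\le \mathrm{Err}_k(g_k)\le2\Lambda_{2k}$.*

*Proof.* The clean vector is feasible in (2), and $\hat y-y$ is $2k$-sparse. Hence $|A\hat y-Ay|\le\Phi(\hat y-y)\le2\Phi(y)$. ∎

### 3.1 PREDICTION AT ONE TEST POINT

If $Ay$ is a scalar and $k\le n$, then (1) is a finite-dimensional convex problem:

$$\Lambda_k=\min_{(a_T)}\ \mathbb E\max_{|T|=k}\big|Ay-\langle a_T,y_{T^c}\rangle\big| .$$

Indeed, the maximum is a $k$-admissible seminorm of $y$. Conversely, let $\Phi$ be $k$-admissible. By the Hahn–Banach theorem, the restriction of $A$ to the vectors supported in $T$ extends to a functional bounded in absolute value by $\Phi$. Every such extension has the form $Ay-\langle a_T,y_{T^c}\rangle$.

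So $\Lambda_k$ is the expected worst-case error of the best family of *linear* leave-$k$-out predictors.

## 4 OPTIMALITY

The geometry of the loss enters through one constant. Fix $\gamma\ge1$ with the following property. For every finitely supported law on the range of $A$, with independent samples $U,U'$, there is a map $\psi$ into a Hilbert space such that

$$\|\psi(v)-\psi(v')\|^2\le\gamma|v-v'|\ \text{ for all }v,v',\qquad \mathbb E\|\psi(U)-\psi(U')\|^2\ge\mathbb E|U-U'|.\tag{3}$$

For a Hilbert norm we can take $\gamma=1$ [Schoenberg, 1938]. This covers pointwise and root mean squared loss. The average John theorem states that (3) holds in every $d$-dimensional normed space with $\gamma=O(\log(d+1))$ [Naor, 2021]. Hence we can always take $\gamma=O(\log(n+1))$.

Put $N_k:=6k\log(en/k)$ and $C_J:=(30J^2)^J$.

**Theorem 1.** *For every positive definite $\Sigma$, every linear map $A$ into a normed space, every $1\le k\le n$ and every integer $J\ge1$,*

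$$\Lambda_k\ \le\ C_J^5\,\max\{\gamma^J,\,N_k^{1/J}\}\ R_{C_Jk}.$$

The proof is in Supplement B. Together with Proposition 1, it compares trimming with all estimators.

**Corollary 1.** *For $1\le k\le n/2$ and every integer $J\ge1$,*

$$\mathrm{Err}_k(g_k)\le 2C_J^5\max\{\gamma^J,N_{2k}^{1/J}\}\,R_{2C_Jk}.$$

*In particular, $\mathrm{Err}_k(g_k)\le L\,R_{Lk}$ for an integer $L=\exp(O(\sqrt{\log M\log\log M}))$. Here $M=N_{2k}$ for Hilbert norms and $M=6n$ for arbitrary norms. The implied constant is universal.*

The second statement follows by taking $J=\lceil\sqrt{\log M/\log\log M}\,\rceil$. Note that the benchmark is the optimal error for a larger number of outliers. For fixed $J$ this number is a constant multiple of $k$, so small constant fractions of outliers are covered.

### 4.1 IDEA OF THE PROOF

Duality gives a random sparse vector $b$ that moves the posterior mean by about $\Lambda_k$ and has subgaussian tails relative to $\Sigma$. Simply adding $b$ to the data is not a good attack, since variances or higher cumulants may reveal it.

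We split the law of $b$ into components that satisfy a Poincaré inequality after Gaussian smoothing. Within a component, we take two weighted sums of independent copies. The weights are chosen so that the cumulants of orders $2,\dots,D$ agree while the means differ. This lets the adversary imitate a shift by the *mean* of the component, although that mean is not sparse.

The component means are much shorter than $b$, so we repeat the construction with them. After $J$ rounds the shift is too short to detect. An accurate estimator would force the effect on the posterior mean to survive every round, up to a known scaling, which gives a contradiction.

## 5 UNKNOWN NUMBER OF OUTLIERS

Andrade and Takeda [2023] refine their trimming ratio by cross-validation. With known $\Sigma$, no estimate of this ratio is needed. Let $\Phi_j$ attain $\Lambda_{2^j}$. For $\alpha\in(0,1)$, set

$$t_j:=1+\sqrt{\pi\log(2j^2/\alpha)},\qquad \mathcal K:=\{w:\Phi_j(w)\le t_j\Lambda_{2^j}\text{ for all }j\ge1\}.$$

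Let $\hat y$ be a point of $\mathcal K$ that differs from $z$ in as few coordinates as possible.

**Proposition 2.** *With probability at least $1-\alpha$, the following holds for all $z$ simultaneously. If $z=y$, then $\hat y=y$. If $\|z-y\|_0=k\ge1$, then $|A\hat y-Ay|\le 2t_j\Lambda_{4k}$, where $j=\lceil\log_2 2k\rceil$.*

For fixed $\alpha$, the factor $t_j$ grows only like $\sqrt{\log\log k}$. The proofs for this section and the next are in Supplement C.

## 6 ANALYSIS

### 6.1 THE MARGINAL LIKELIHOOD AS A SCORE

The trimmed marginal likelihood estimator maximizes $p(z_S)$ over $|S|=n-k$ and returns the posterior mean given $z_S$. The projected gradient method of Andrade and Takeda [2023] targets a *quadratic version*, which omits the log-determinant. This is (2) with $\Phi=\|\cdot\|_\Sigma$. We consider the global optima of both, with the true hyper-parameters.

**Proposition 3.** *(a) For all $\Sigma$, $A$ and $1\le k\le n/2$, the quadratic version has error at most $3\sqrt{N_{2k}}\,R_k$.*

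*(b) For all large $k$, there are $n=1000k$ inputs and a test point such that, for the squared exponential kernel, both versions have error at least $\sqrt k/4$, whereas $R_m\le1$ and $\Lambda_m\le1$ for every $m$.*

So the marginal likelihood loses the power $k^{1/2}$, however many additional outliers the benchmark faces. By Corollary 1, a tuned score makes this exponent arbitrarily small.

### 6.2 A CONSTANT FACTOR IS IMPOSSIBLE

The two factors in Theorem 1 cannot both be replaced by constants.

**Proposition 4.** *Let $K\equiv1$, $\sigma^2=1$ and $k=\lceil\sqrt n\rceil$, with pointwise loss. For every fixed positive integer $C$, we have $\Lambda_k/R_{Ck}=\Omega(\sqrt{\log n})$.*

## 7 CONCLUSIONS

For a GP with known covariance, one convex problem determines the optimal error under adversarial outliers, up to subpolynomial factors in the error and in the number of outliers. Trimming attains this error when its score is tuned to the loss, whereas the marginal likelihood score can lose a power of $k$.

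Three matters are not settled here. There is a gap between Theorem 1 and Proposition 4. The length-scales and the signal-to-noise ratio are assumed known. Finally, problems (1) and (2) involve exponentially many subsets, and we do not give an efficient way to solve them.

# Supplementary Material

## A PRELIMINARIES

Throughout, $\omega$ is a standard Gaussian vector, and $\|\cdot\|$ is the Euclidean norm of a vector or tensor. A random vector $X$ is *$s$-subgaussian* if $\mathbb Ee^{\langle t,X\rangle}\le e^{s^2\|t\|^2/2}$ for all $t$.

If $\|h\|_\Sigma=1$, then $y$ is a standard normal multiple of $h$ plus an independent centered vector. Jensen's inequality therefore gives, for every seminorm $\Phi$ and every $h$,

$$\Phi(h)\le\sqrt{\pi/2}\ \|h\|_\Sigma\ \mathbb E\Phi(y).\tag{4}$$

Thus a minimizing sequence in (1) is uniformly Lipschitz, and the minimum is attained by the Arzelà–Ascoli theorem. By (4) and the Gaussian Poincaré inequality,

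$$\mathbb E\Phi(y)^2\le(1+\pi/2)(\mathbb E\Phi(y))^2.\tag{5}$$

Let $P_T$ be the $\langle\cdot,\cdot\rangle_\Sigma$-orthogonal projection onto the vectors supported in $T$. For $|T|=k$, the variable $\|P_Ty\|_\Sigma^2$ is $\chi^2_k$, and $\mathbb Ee^{\chi_k^2/4}=2^{k/2}$. Hence

$$\mathbb E\max_{|T|=k}\|P_Ty\|_\Sigma^2\le4\log\Big(\tbinom nk2^{k/2}\Big)\le N_k.\tag{6}$$

## B PROOF OF THEOREM 1

### B.1 A SPARSE SUBGAUSSIAN PERTURBATION

**Lemma 1.** *There is a finitely supported, $k$-sparse random vector $b$ such that $\Sigma^{-1/2}b$ is $1$-subgaussian and*

$$\mathbb E|Ab|\ge\Lambda_k/2,\qquad\mathbb E|Ab|^2\le4\Lambda_k^2,\qquad\mathbb E\|b\|_\Sigma^2\le N_k.$$

*Proof.* Choose finitely many linear functionals $\ell$ of norm at most one on the range of $A$, with $\max_\ell\ell(v)\ge|v|/2$ for all $v$ in that range. Consider the labels $\iota=(T,\ell)$ with $|T|=k$.

For each label, let $\varphi_\iota\in\mathbb R^n$ be any vector with $\langle\varphi_\iota,h\rangle=\ell(Ah)$ for all $h$ supported in $T$. Its coordinates outside $T$ are free. Put $F(h)=\max_\iota\langle\varphi_\iota,h\rangle$. Then $F(h)+F(-h)$ is a $k$-admissible seminorm, so $\mathbb EF(y)\ge\Lambda_k/2$.

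Let $\mathcal C$ be the set of families $m_\iota=\mathbb E[p_\iota(y)y]$, where the functions $p_\iota\ge0$ are measurable and sum to one. This set is convex, and it is compact by weak-* compactness. Moreover,

$$\mathbb EF(y)=\max_{m\in\mathcal C}\sum_\iota\langle\varphi_\iota,m_\iota\rangle .$$

By the minimax theorem, a single $m\in\mathcal C$ satisfies $\sum_\iota\langle\varphi_\iota,m_\iota\rangle\ge\Lambda_k/2$ for all choices of $\varphi$. The free coordinates force $m_{(T,\ell)}$ to be supported in $T$. It follows that $\sum_\iota|Am_\iota|\ge\Lambda_k/2$.

Draw $\iota$ with conditional probabilities $p_\iota(y)$, and set $b=\mathbb E[y\mid\iota]$. Then $b$ is $k$-sparse and $\mathbb E|Ab|=\sum_\iota|Am_\iota|$. Jensen's inequality gives the subgaussian bound.

For $\Phi$ attaining $\Lambda_k$, we have $|Ab|\le\Phi(b)\le\mathbb E[\Phi(y)\mid\iota]$, so (5) bounds $\mathbb E|Ab|^2$. Finally,

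$$\mathbb E\|b\|_\Sigma^2=\mathbb E\langle b,y\rangle_\Sigma\le\mathbb E\Big[\|b\|_\Sigma\max_{|T|=k}\|P_Ty\|_\Sigma\Big],$$

and the last claim follows from Cauchy–Schwarz and (6). ∎

### B.2 DECOMPOSITION INTO HIDDEN LAWS

Call a finitely supported law on $\mathbb R^n$ *hidden* if, for $X$ with that law and independent of $\omega$,

$$\operatorname{Var}\big(\mathbb E[\phi(X)\mid X+\omega]\big)\le\tfrac12\operatorname{Var}\phi(X)\quad\text{for all real functions }\phi.\tag{7}$$

Summing over coordinates extends (7) to functions with values in a Hilbert space.

**Lemma 2.** *Let $X$ be finitely supported and $s$-subgaussian. There is a finite-valued label $a$, defined jointly with $X$, such that every conditional law of $X$ given $a$ is hidden and*

$$\mathbb E\big\|\mathbb E[X\mid a]\big\|^2\le2s^2\,\mathbb E\|X\|^2 .$$

*Proof.* Let $\mu$ be the law of $X$. For a law $\pi$ on its support, put

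$$F(\pi)=H(\pi)-2h\big(\pi*N(0,I)\big),$$

where $H$ is entropy and $h$ is differential entropy. The function $F$ is continuous, so the convex hull of its graph is compact. Hence some finite decomposition $\mu=\sum_aq_a\pi_a$, with all $q_a>0$, maximizes $\sum_aq_aF(\pi_a)$. This defines the label.

Fix $a$ and a function $\phi$ with mean zero under $\pi_a$. Splitting $\pi_a$ equally into $(1+t\phi)\pi_a$ and $(1-t\phi)\pi_a$ cannot increase the objective. Multiplying $\pi_a$ by $1+t\phi$ multiplies the density of $X+\omega$ by $1+t\bar\phi$, where $\bar\phi=\mathbb E_{\pi_a}[\phi(X)\mid X+\omega]$ is bounded. Therefore

$$0\ge\frac{d^2}{dt^2}\Big|_{t=0}F\big((1+t\phi)\pi_a\big)=-\mathbb E_{\pi_a}\phi^2+2\,\mathbb E_{\pi_a}\bar\phi^2 .$$

This is (7).

Comparison with the trivial decomposition, followed by data processing, bounds the mutual information:

$$I(a;X)\le2I(a;X+\omega)\le2I(X;X+\omega)\le\mathbb E\|X\|^2 .$$

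The last step uses $\mathrm{KL}(N(x,I)\,\|\,N(0,I))=\|x\|^2/2$.

Let $m_a$ be the mean of $\pi_a$. The variational formula for relative entropy gives $\langle t,m_a\rangle\le\mathrm{KL}(\pi_a\|\mu)+s^2\|t\|^2/2$. Taking $t=m_a/s^2$ and averaging over $a$ yields $\mathbb E\|m_a\|^2\le2s^2I(a;X)$. ∎

### B.3 CANCELLING CUMULANTS

**Lemma 3.** *Let $D\ge3$ be odd, let $0<\lambda\le1/(2D)$, and put $\rho=\lambda/(16D^2)$. There are $\alpha,\alpha'\in[-\lambda,\lambda]^D$ with $\sum_i\alpha_i-\sum_i\alpha_i'=\rho$ and the following property. If the $X_i$ are independent samples from a hidden law with mean $m$, independent of $\omega$, then*

$$d_{TV}\Big(\omega+\sum_i\alpha_i(X_i-m),\ \omega+\sum_i\alpha'_i(X_i-m)\Big)\le(3\lambda\sqrt D)^D\big(\mathbb E\|X_1-m\|^2\big)^{1/2}.$$

*Proof.* **Step 1: the weights.** Write $D=2q+1$ and use the indices $-q,\dots,q$. Consider the differential equation

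$$\dot c_i=\prod_{l\ne i}\frac{c_l}{c_l-c_i},\qquad c_i(0)=i .$$

Put $\theta=1/(8D)$. On the box $\max_i|c_i-i|\le\theta$, the factor with $l=0$, if present, has absolute value at most one. Also,

$$\prod_{l\ne0,i}\frac{|l|}{|l-i|}=\frac{(q!)^2}{(q+i)!\,(q-i)!}\le1 .$$

Thus $|\dot c_i|\le((1+\theta)/(1-2\theta))^D\le e^{1/2}<2$ on the box. The solution therefore exists and stays in the box up to time $t_1=1/(16D)$.

The numbers $\dot c_i$ are the Lagrange weights for evaluating a polynomial at zero. So the weights $\alpha_i(t):=\lambda c_i(t)/D\in[-\lambda,\lambda]$ satisfy

$$\sum_i\dot\alpha_i=\lambda/D,\qquad\sum_i\dot\alpha_i\alpha_i^j=0\quad(1\le j\le D-1).\tag{8}$$

Take $\alpha=\alpha(t_1)$ and $\alpha'=\alpha(0)$. Their sums differ by $\rho$. By (8), $v:=\sum_i\alpha_i(t)^2$ is constant. We also have $v\le1/2$ and $\int_0^{t_1}\sum_i|\dot\alpha_i|\,dt\le1/2$.

**Step 2: Stein kernels.** Let $Z=X-m+\omega$, where $X$ has the hidden law. On mean-zero functions, conditional expectation from $L^2(Z)$ to $L^2(X)$ is the adjoint of the operator in (7). It therefore has the same norm. For smooth bounded $F$ with bounded gradient, the Gaussian Poincaré inequality gives

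$$\operatorname{Var}F(Z)=\mathbb E\operatorname{Var}(F(Z)\mid X)+\operatorname{Var}\mathbb E[F(Z)\mid X]\le\mathbb E\|\nabla F(Z)\|^2+\tfrac12\operatorname{Var}F(Z).$$

Hence $\operatorname{Var}F(Z)\le2\,\mathbb E\|\nabla F(Z)\|^2$, also for tensor-valued $F$.

Set $\tau_0(Z)=\mathbb E[X-m\mid Z]$. Given a square-integrable tensor field $\tau_j$ of order $j+1$, put $\kappa_j=\mathbb E\tau_j(Z)$. By the inequality just proved, the functional $\nabla F\mapsto\mathbb E\langle\tau_j(Z)-\kappa_j,F(Z)\rangle$ is well defined, with $L^2(Z)$ norm at most $\sqrt2\|\tau_j\|_{L^2}$. The Riesz theorem provides a field $\tau_{j+1}$ with

$$\mathbb E\langle\tau_j,F\rangle=\langle\kappa_j,\mathbb EF\rangle+\mathbb E\langle\tau_{j+1},\nabla F\rangle,\qquad\|\tau_{j+1}\|_{L^2}\le\sqrt2\,\|\tau_j\|_{L^2}.\tag{9}$$

Note that $\kappa_0=0$ and $\|\tau_0\|_{L^2}^2\le\mathbb E\|X-m\|^2$.

**Step 3: interpolation.** Let $\phi:\mathbb R^n\to[0,1]$ be measurable, and put $G(x)=\mathbb E\phi(x+\sqrt{1-v}\,\omega)$. Bessel's inequality for the Hermite expansion gives

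$$\|\nabla^jG(x)\|^2\le j!\,(1-v)^{-j}\le2^jj!\quad\text{for all }x .$$

Let $Z_i=X_i-m+\omega_i$ be independent copies of $Z$, and let $S_t=\sum_i\alpha_i(t)Z_i$. Define

$$Q(t):=\mathbb E\phi\Big(\omega+\sum_i\alpha_i(t)(X_i-m)\Big)=\mathbb EG\Big(\sqrt v\,\omega+\sum_i\alpha_i(t)(X_i-m)\Big).$$

Jointly with the $X_i$, the argument of $G$ has the same law as $S_t$. Consequently,

$$Q'(t)=\sum_i\dot\alpha_i\,\mathbb E\langle X_i-m,\nabla G(S_t)\rangle=\sum_i\dot\alpha_i\,\mathbb E\langle\tau_0(Z_i),\nabla G(S_t)\rangle .$$

Apply (9) $D$ times in the variable $Z_i$, holding the others fixed:

$$\mathbb E\langle\tau_0(Z_i),\nabla G(S_t)\rangle=\sum_{j=1}^{D-1}\alpha_i^j\big\langle\kappa_j,\mathbb E\nabla^{j+1}G(S_t)\big\rangle+\alpha_i^D\,\mathbb E\big\langle\tau_D(Z_i),\nabla^{D+1}G(S_t)\big\rangle .$$

The inner products in the sum do not depend on $i$, so by (8) they contribute nothing to $Q'(t)$. Only the last term remains, and

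$$|Q(t_1)-Q(0)|\le\tfrac12\,\lambda^D\,2^{D/2}\|\tau_0\|_{L^2}\sqrt{2^{D+1}(D+1)!}\le(3\lambda\sqrt D)^D\|\tau_0\|_{L^2}.$$

Here we used $(D+1)!\le(D+1)^D$ and $2\sqrt{D+1}\le3\sqrt D$. ∎

### B.4 IMITATING SHIFTS THAT ARE NOT SPARSE

Fix a number of outliers $k_*$ and an estimator $g$ with $r:=\mathrm{Err}_{k_*}(g)<\infty$. Write $\mathcal E(w)=\sup_{\|u\|_0\le k_*}|g(w+u)-Aw|$. Whenever $z-w$ and $z-\tilde w$ are $k_*$-sparse for some $z$, the triangle inequality through $g(z)$ gives

$$|Aw-A\tilde w|\le\mathcal E(w)+\mathcal E(\tilde w).\tag{10}$$

A finitely supported random vector $b$ is *$(m,p,e)$-imitable* if it can be defined jointly with vectors $y,y'$ and an event $\mathcal G$ such that:

- each of $y$ and $y'$, taken separately, is $N(0,\Sigma)$ and independent of $b$;
- $\mathbb P(\mathcal G^c)\le p$, and $y+b-y'$ is $m$-sparse on $\mathcal G$;
- $\mathbb E[\,|Ay-Ay'|\,1_{\mathcal G}]\le e$.

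In words, the shifted data $y+b$ look like a sparse corruption of clean data with almost the same posterior mean as $y$.

**Lemma 4.** *Let $b$ be $(m,p,e)$-imitable, with $m\le k_*$, $\mathbb E|Ab|^2\le V^2$ and $\mathbb E\|b\|_\Sigma^2\le N$. Let $a$ be a finite-valued label such that all conditional laws of $\Sigma^{-1/2}b$ are hidden. Put $\bar b=\mathbb E[b\mid a]$ and $\Delta=\mathbb E|Ab-A\bar b|$. Take $D,\lambda,\rho$ as in Lemma 3, and put $\varepsilon=(3\lambda\sqrt D)^D\sqrt N$. Then:*

*(i) $\Delta\le\gamma(4e+4r+6V\sqrt p)$;*

*(ii) $\rho\bar b$ is $\big(2Dm,\ 2Dp+\varepsilon,\ 2D\lambda(e+\Delta)\big)$-imitable.*

*Proof of (i).* Generate $a$ from $b$ with fresh randomness, so that $y$ is independent of $(a,b)$. Put $z=y+b$. Let $(\tilde b,\tilde y,\tilde y',1_{\tilde{\mathcal G}})$ be a conditionally independent copy of $(b,y,y',1_{\mathcal G})$ given $(a,z)$.

Condition on $a$, and take $\psi$ from (3) for the conditional law of $Ab$. Jensen's inequality, (3) and (7) give

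$$\mathbb E|Ab-A\bar b|\le2\operatorname{Var}\psi(Ab)\le4\,\mathbb E\operatorname{Var}(\psi(Ab)\mid z)=2\,\mathbb E\|\psi(Ab)-\psi(A\tilde b)\|^2\le2\gamma\,\mathbb E|Ab-A\tilde b| .$$

Averaging over $a$ shows that $\Delta\le2\gamma\,\mathbb E|Ab-A\tilde b|$.

We have $b-\tilde b=\tilde y-y$. On $\mathcal G\cap\tilde{\mathcal G}$, both $z-y'$ and $z-\tilde y'$ are $m$-sparse. On this event, (10) gives

$$|Ab-A\tilde b|\le|Ay-Ay'|+\mathcal E(y')+\mathcal E(\tilde y')+|A\tilde y'-A\tilde y| .$$

The event therefore contributes at most $2e+2r$ to $\mathbb E|Ab-A\tilde b|$. By Cauchy–Schwarz, its complement contributes at most $2V\sqrt{2p}\le3V\sqrt p$.

*Proof of (ii).* Let $\Gamma_\beta$ be the conditional law of $(y,y',1_{\mathcal G})$ given $b=\beta$. Both of its vector marginals are $N(0,\Sigma)$.

We first define a *move* by $c\beta$, for $|c|\le1$, starting from a vector $w\sim N(0,\Sigma)$. Draw $(y,y',1_{\mathcal G},\xi)$ from $\Gamma_\beta\otimes N(0,\Sigma)$, conditioned on $cy+\sqrt{1-c^2}\,\xi=w$. Set $w^+=cy'+\sqrt{1-c^2}\,\xi$. Then $w^+\sim N(0,\Sigma)$, and

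$$w+c\beta-w^+=c(y+\beta-y'),\qquad w-w^+=c(y-y').\tag{11}$$

Say that the move succeeds if $1_{\mathcal G}=1$.

Given $a$, let $b_1,\dots,b_D$ be independent samples from the conditional law of $b$. Let $y_1\sim N(0,\Sigma)$ be independent of them and of $a$. Let $(y_2,b_1',\dots,b_D')$ have the same conditional law as $(y_1,b_1,\dots,b_D)$. Put $B=\sum_i\alpha_ib_i$ and $B'=\sum_i\alpha'_ib_i'$. By Lemma 3 in whitened coordinates, the two tuples can be coupled, given $a$, so that

$$y_1+B-\mathbb E[B\mid a]=y_2+B'-\mathbb E[B'\mid a]\tag{12}$$

outside an event of total probability at most $\varepsilon$.

Starting from $y_1$, perform the moves by $\alpha_1b_1,\dots,\alpha_Db_D$ in turn, with fresh randomness, and call the result $w_1$. Conditionally on $(a,b_1,\dots,b_D)$, every intermediate vector is $N(0,\Sigma)$. Each $b_i$ has the law of $b$, so each move fails with probability at most $p$. Obtain $w_2$ from $y_2$ in the same way, using the $\alpha'_ib'_i$. Each of $w_1$ and $w_2$ is $N(0,\Sigma)$ and independent of $a$.

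Let $\mathcal G'$ be the event that (12) holds and all $2D$ moves succeed. Its complement has probability at most $2Dp+\varepsilon$. Since $\mathbb E[B-B'\mid a]=\rho\bar b$, on $\mathcal G'$ we have

$$w_2+\rho\bar b-w_1=(y_1+B-w_1)-(y_2+B'-w_2).$$

By (11), this vector is $2Dm$-sparse.

It remains to bound $\mathbb E[|Aw_2-Aw_1|1_{\mathcal G'}]$. By (11), each of the $2D$ moves contributes at most $\lambda e$. By (12), on $\mathcal G'$,

$$y_1-y_2=\sum_i\alpha_i'(b_i'-\bar b)-\sum_i\alpha_i(b_i-\bar b),$$

so $y_1-y_2$ contributes at most $2D\lambda\Delta$. Thus $(w_2,w_1,\mathcal G')$ has the required properties. ∎

### B.5 COMPLETING THE PROOF

Write $\Lambda=\Lambda_k$, $N=N_k$ and $V=2\Lambda$. Let $k_*=C_Jk$, and let $g$ be any estimator with $r=\mathrm{Err}_{k_*}(g)<\infty$. Choose

$$D=14J^2+1,\qquad u=\min\{1/\gamma,\ N^{-1/J^2}\},\qquad\lambda=\frac u{22D},\qquad\rho=\frac{\lambda}{16D^2}=\frac u{352D^3}.$$

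Then $(2D)^Jk\le k_*$. With $\varepsilon$ as in Lemma 4, put $p_*=(2D)^J\varepsilon$ and $r_*=r+V\sqrt{p_*}$.

**The iteration.** Let $b_0$ be the vector from Lemma 1. Given $b_j$, take the label $a_j$ from Lemma 2 applied to $\Sigma^{-1/2}b_j$, and set

$$b_{j+1}=\rho\,\mathbb E[b_j\mid a_j],\qquad\Delta_j=\mathbb E\big|Ab_j-A\,\mathbb E[b_j\mid a_j]\big| .$$

By Jensen's inequality, $\Sigma^{-1/2}b_j$ is $\rho^j$-subgaussian and $\mathbb E|Ab_j|^2\le\rho^{2j}V^2$. Lemma 2 gives

$$\mathbb E\|b_{j+1}\|_\Sigma^2\le2\rho^{2j+2}\,\mathbb E\|b_j\|_\Sigma^2\le\rho^{2j+1}\,\mathbb E\|b_j\|_\Sigma^2,\qquad\text{so}\qquad\mathbb E\|b_j\|_\Sigma^2\le\rho^{j^2}N.\tag{13}$$

Define $p_0=0$ and $p_{j+1}=2Dp_j+\varepsilon$, so that $p_j\le p_*$ for $j\le J$. We claim that $b_j$ is $((2D)^jk,p_j,r_*)$-imitable for all $j\le J$.

For $j=0$, take $y'=y$. If the claim holds for some $j<J$, then Lemma 4(i) gives $\Delta_j\le10\gamma r_*$. Lemma 4(ii) then gives the claim for $j+1$, because

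$$2D\lambda(r_*+\Delta_j)\le22\gamma D\lambda\,r_*\le r_* .$$

Next, $\mathbb E|Ab_j|\le\Delta_j+\rho^{-1}\mathbb E|Ab_{j+1}|$. Since $20\gamma\rho\le1$, iterating this inequality yields

$$\Lambda/2\le\mathbb E|Ab_0|\le10\gamma r_*\sum_{j<J}\rho^{-j}+\rho^{-J}\mathbb E|Ab_J|\le\rho^{-J}\big(r_*+\mathbb E|Ab_J|\big).\tag{14}$$

**The last shift.** Take $y,y',\mathcal G$ for $b_J$. By Pinsker's inequality, (13) and $N\le u^{-J^2}$,

$$d_{TV}\big(y+b_J,\,N(0,\Sigma)\big)\le\tfrac12\mathbb E\|b_J\|_\Sigma\le\tfrac12(352D^3)^{-J^2/2}\le\tfrac1{256}.$$

So there is $y''\sim N(0,\Sigma)$ that equals $y+b_J$ with probability at least $255/256$. When this equality and $\mathcal G$ both hold, (10) with $z=y''$ gives

$$|Ab_J|=|Ay''-Ay|\le\mathcal E(y'')+\mathcal E(y')+|Ay'-Ay| .$$

Using Cauchy–Schwarz on the complement, we obtain $\mathbb E|Ab_J|\le3r_*+\rho^JV(\sqrt{p_*}+1/16)$. Substitution in (14) gives

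$$\Lambda/2\le4\rho^{-J}r+2\Lambda\big(5\rho^{-J}\sqrt{p_*}+1/16\big).\tag{15}$$

**The constants.** We have $\varepsilon\le(49D)^{-D/2}u^{D-J^2/2}$. Therefore

$$\rho^{-2J}p_*\le(2\cdot352^2D^7)^J\,(49D)^{-D/2}\,u^{D-J^2/2-2J}\le49^{-3J}\le80^{-2}.$$

Here we used $2\cdot352^2\le49^4$, $D/2\ge7J$, $D\ge J^2/2+2J$ and $u\le1$.

The last term of (15) is thus at most $\Lambda/4$, and

$$\Lambda\le16\rho^{-J}r=16(352D^3)^J\max\{\gamma^J,N^{1/J}\}\,r .$$

Finally, $D\le15J^2$ and $16\cdot352\cdot15^3\le30^5$ imply $16(352D^3)^J\le C_J^5$. Taking the infimum over $g$ proves Theorem 1. ∎

## C REMAINING PROOFS

**Proof of Proposition 2.** By (4) and Gaussian concentration,

$$\mathbb P\big(\Phi_j(y)>t_j\Lambda_{2^j}\big)\le e^{-(t_j-1)^2/\pi}=\alpha/(2j^2).$$

Hence $y\in\mathcal K$ with probability at least $1-\alpha$. On that event, $\|z-\hat y\|_0\le\|z-y\|_0=k$. If $k=0$, then $\hat y=y$. Otherwise $\hat y-y$ is $2k$-sparse and $2k\le2^j\le4k$. Thus $|A\hat y-Ay|\le\Phi_j(\hat y-y)\le2t_j\Lambda_{4k}$. ∎

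**Proof of Proposition 3(a).** Let $h$ be $2k$-sparse with $\|h\|_\Sigma=1$. The reflection $y'=y-2\langle y,h\rangle_\Sigma h$ is $N(0,\Sigma)$, and some vector differs from each of $y$ and $y'$ in at most $k$ coordinates. By (10),

$$2R_k\ge\mathbb E|Ay-Ay'|=2\sqrt{2/\pi}\,|Ah| .$$

So $|Ah|\le\sqrt{\pi/2}\,R_k\|h\|_\Sigma$ for all $2k$-sparse $h$.

For the quadratic version, $h=\hat y-y$ is $2k$-sparse and $\|y+h\|_\Sigma\le\|y\|_\Sigma$. Expanding the square gives $\|h\|_\Sigma\le2\max_{|T|=2k}\|P_Ty\|_\Sigma$. Now apply (6). ∎

**Proof of Proposition 3(b).** Take $K(x,x')=e^{-(x-x')^2/2}$, $\sigma^2=1$ and the test point $0$. Place the inputs with indices in $F=\{1,\dots,k\}$ at $0$, and the others at $L,2L,3L,\dots$. The estimator $g=0$ and the seminorm $\Phi(h)=|Ah|$ show that $R_m$ and $\Lambda_m$ are at most $\mathbb E|Ay|\le1$ for all $m$.

Let the adversary report $z=y+\sqrt k\,1_F$. First consider the limit $L=\infty$, in which $\Sigma$ has the diagonal blocks $I_k+11^T$ and $2I_{n-k}$. Since $\mathbb P(\chi_1^2>9)>1/500$, the following events all hold with probability tending to one as $k\to\infty$:

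- there is a set $T\subseteq F^c$ of size $k$ with $y_i^2/2>9$ for all $i\in T$;
- $y_F^T\Sigma_F^{-1}y_F<2k$;
- $W:=\max_{i\in F}|y_i|<\sqrt k/9$.

The second event implies $z_F^T\Sigma_F^{-1}z_F<2(2k)+2k=6k$. So discarding $T$ gives a strictly smaller quadratic term than discarding $F$. Its log-determinant is no larger, since $\log(k+1)\le k\log2$.

Both versions therefore keep some number $j\ge1$ of points of $F$. Their prediction is the sum of those responses divided by $j+1$, which is at least $(\sqrt k-W)/2$. As $|Ay|\le W$, the error exceeds $\sqrt k/3$.

For finite $L$, write $y=\Sigma^{1/2}\omega$. The finitely many subset scores and predictions converge as $L\to\infty$, and the comparisons above are strict. For large $k$, and then large $L$, the error therefore exceeds $\sqrt k/3$ with probability at least $3/4$. ∎

**Proof of Proposition 4.** Here $\Sigma=I+11^T$, $Ay=\sum_iy_i/(n+1)$ and $\|1\|_\Sigma\le1$. Let $T$ index the $k$ largest responses. It is independent of their overall mean, so by symmetry

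$$\mathbb E[y\mid T]=c\big(1_T-\tfrac kn1\big).$$

Standard bounds on Gaussian order statistics give $c=\Theta(\sqrt{\log n})$. For every $k$-admissible $\Phi$,

$$\frac{ck}{n+1}\le\Phi(c1_T)\le\mathbb E[\Phi(y)\mid T]+\frac{ck}n\Phi(1).$$

Take expectations and use (4). Since $ck/n\to0$, this gives $\Lambda_k=\Omega(\sqrt{\log n/n})$.

With $Ck$ outliers, the sample median lies between two clean order statistics whose ranks are within $Ck+1$ of $n/2$. Both are within $O(n^{-1/2})$ of the constant value of $f$ in expectation, and so is $Ay$. Hence $R_{Ck}=O(n^{-1/2})$. ∎
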